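# A Short Proof of Strong Convergence for the Projective Inertial Parallel Subgradient Extragradient-Line Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Suantai, Peeyada, Cholamjiak and Dutta for finitely many variational inequalities with monotone Lipschitz continuous operators and a common solution in a real Hilbert space. The proof tests the half-space projection at a translate of a solution. This replaces the usual chain of extragradient estimates by two elementary inequalities and one identity. Provided the line searches terminate, as they do when the step ratio lies in $(0,1)$, the argument also shows that the summability hypothesis can be relaxed: it suffices that the inertial terms tend to zero or that the inertial parameters are bounded.

*2020 Mathematics Subject Classification.* 47J25; 47H05; 65K15

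*Keywords.* Variational inequality, Subgradient extragradient method, Shrinking projection, Inertial method, Strong convergence

## 1. Introduction and Definitions

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $B:H\to H$, write $VI(C,B)$ for the set of points $p\in C$ satisfying the variational inequality

$$\langle Bp,x-p\rangle\ge 0,\qquad \forall x\in C. \tag{1}$$

The operator $B$ is *monotone* if $\langle Bx-By,x-y\rangle\ge0$ for all $x,y\in H$. The metric projection $P_K$ onto a nonempty closed convex set $K$ has the following textbook properties [3], for $u,u'\in H$ and $q\in K$:

$$q=P_Ku\iff \langle u-q,x-q\rangle\le0\quad \forall x\in K, \tag{2}$$

$$\|P_Ku-P_Ku'\|\le\|u-u'\|, \tag{3}$$

$$\|q-P_Ku\|^2\le\|q-u\|^2-\|P_Ku-u\|^2. \tag{4}$$

These are the only results that we use without proof.

Korpelevich's extragradient method [7] treats (1) with two projections onto $C$ per iteration. Censor, Gibali and Reich [4] made the second projection explicit. Given a point $w$ and a step size $\tau>0$, their subgradient extragradient step is

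$$\begin{cases} y=P_C(w-\tau Bw),\\ T=\{x\in H:\langle w-\tau Bw-y,x-y\rangle\le0\},\\ z=P_T(w-\tau By).\end{cases} \tag{5}$$

In 2022, Suantai, Peeyada, Cholamjiak and Dutta [9] used (5) to find a common solution of finitely many variational inequalities. Their algorithm combines it with a line search, inertia as in [1], selection of the farthest of several parallel outputs as in [2], and the shrinking projections of Takahashi, Takeuchi and Kubota [10]. For monotone Lipschitz continuous operators with a common solution, their Theorem 2.2 gives strong convergence when the norms of the inertial terms are summable.

The standard analysis of (5), which comes from [4], tests the second projection at a solution $p$. It then rearranges and estimates the resulting cross terms to reach an inequality such as

$$\|z-p\|^2\le\|w-p\|^2-(1-\mu)\big(\|w-y\|^2+\|y-z\|^2\big), \tag{6}$$

valid when $\tau\|Bw-By\|\le\mu\|w-y\|$ with $\mu\in(0,1)$. In [9] this takes up formulas (9)–(16), and formulas (22)–(25) then expand the inertial terms in order to extract convergence of the points $y$. Tan, Zhou and Qin [11] study a related inertial shrinking method based on Tseng's step [12]. They also use an estimate of type (6), followed by weak cluster points and maximal monotonicity.

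In this paper we test the second projection at $z+p-y$ instead. This is allowed because $T$ is a cone with vertex $y$, and it leaves no cross term to estimate. The proof needs neither (6), nor an expansion of the inertial terms, nor weak convergence, nor Minty's lemma.

The remaining ingredients are known. The inequalities (9) below, and the identity that combines them, are the mechanism of Tseng's method and of the hybrid proximal extragradient method of Solodov and Svaiter [8]. Our point is that (5) satisfies them directly. The step size bound is standard (see [5, Lemma 3.6]), and the Cauchy argument for shrinking projections also appears in [9]. Identifying the limit as the projection onto the intersection of the shrinking sets follows Kimura and Takahashi [6]. Inertial parameters in $[0,1)$ without summability are already allowed in [11], for the method studied there.

## 2. Main result

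Let $B_1,\dots,B_N:H\to H$ be monotone and Lipschitz continuous, and suppose that

$$\Psi:=\bigcap_{i=1}^N VI(C,B_i)\neq\emptyset .$$

Fix a common Lipschitz constant $L>0$, which the algorithm does not use. The following is Algorithm 2.1 of [9]. The initialization $C_1=C$ is taken from the proof given there.

**Algorithm 2.1. Initialization:** Take $\gamma>0$, $\mu\in(0,1)$, $x_0,x_1\in H$ and $C_1=C$. For $k\ge1$ perform the following steps.

**Step 1.** Choose $\alpha_k\in\mathbb R$ and put $w_k=x_k+\alpha_k(x_k-x_{k-1})$. For each $i$, let $\tau_k^i$ be the first of the numbers $1,\gamma,\gamma^2,\dots$ for which $y_k^i=P_C(w_k-\tau_k^iB_iw_k)$ satisfies

$$\tau_k^i\|B_iw_k-B_iy_k^i\|\le\mu\|w_k-y_k^i\|. \tag{7}$$

**Step 2.** Put $z_k^i=P_{T_k^i}(w_k-\tau_k^iB_iy_k^i)$, where

$$T_k^i=\{x\in H:\langle w_k-\tau_k^iB_iw_k-y_k^i,\,x-y_k^i\rangle\le0\}.$$

**Step 3.** Among $z_k^1,\dots,z_k^N$, choose a point $\bar z_k$ farthest from $x_k$.

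**Step 4.** Put $C_{k+1}=\{x\in C_k:\|\bar z_k-x\|\le\|w_k-x\|\}$ and $x_{k+1}=P_{C_{k+1}}x_1$.

**Theorem 2.2.** *Under the assumptions above, Algorithm 2.1 is well defined whenever its line searches terminate, and they always do if $\gamma\in(0,1)$. Let $\{x_k\}$ be a sequence generated by it, and suppose that*

$$\alpha_k\|x_k-x_{k-1}\|\to0\qquad\text{or}\qquad\sup_k|\alpha_k|<\infty. \tag{8}$$

*Then $\{x_k\}$ converges strongly to $P_\Psi x_1$, the unique point of $\Psi$ nearest to $x_1$. In particular, this holds under the hypothesis $\sum_k\alpha_k\|x_k-x_{k-1}\|<\infty$ of* [9, Theorem 2.2].

*Proof.* **Claim 1.** *Fix $k$ and $i$ and omit them from the notation. For every $p\in\Psi$,*

$$\|z-y\|\le\mu\|w-y\|,\qquad \langle w-z,p-y\rangle\le0, \tag{9}$$

*and consequently $\|z-p\|\le\|w-p\|$.*

By (2) and the definition of $T$, we have $C\subset T$ and $y=P_T(w-\tau Bw)$. Hence (3) and (7) give

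$$\|z-y\|\le\tau\|By-Bw\|\le\mu\|w-y\|.$$

Adding the inequalities that express $z\in T$ and $p\in T$ shows that $z+p-y\in T$. Apply (2) to $z=P_T(w-\tau By)$ at this point, then use monotonicity, and then (1) with $x=y$:

$$\langle w-z,p-y\rangle\le\tau\langle By,p-y\rangle\le\tau\langle Bp,p-y\rangle\le0 .$$

This proves (9). Expanding both squares about $y$, we conclude that

$$\|z-p\|^2-\|w-p\|^2=\|z-y\|^2-\|w-y\|^2+2\langle w-z,p-y\rangle\le0 .$$

**Claim 2.** *The assertions on well-definedness hold, $\Psi\subset C_k$ for all $k$, and $\tau_k^i\ge\min\{1,\gamma\mu/L\}$.*

Every trial step at most $\mu/L$ passes (7), so the search terminates if $\gamma<1$. For any $\gamma>0$, either the accepted step $\tau$ equals $1$, or $\tau/\gamma$ was rejected and so $\tau>\gamma\mu/L$.

The function $x\mapsto\|\bar z_k-x\|^2-\|w_k-x\|^2$ is continuous and affine, and it is nonpositive on $\Psi$ by Claim 1. By induction, each $C_k$ is closed and convex and contains $\Psi$. Thus the projection in Step 4 exists.

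**Claim 3.** *$x_k\to v:=P_Dx_1$, where $D=\bigcap_kC_k\supset\Psi$.*

Put $d_k=\|x_k-x_1\|$. For $m\ge k\ge2$ we have $x_k=P_{C_k}x_1$ and $x_m,v\in C_k$. Therefore $d_k\le\|v-x_1\|$ and, by (4),

$$\|x_m-x_k\|^2\le d_m^2-d_k^2 .$$

So $\{d_k\}$ is nondecreasing and bounded, and $\{x_k\}$ is a Cauchy sequence. Its limit lies in every $C_k$ and is no farther from $x_1$ than $v$ is. Hence the limit is $v$.

**Claim 4.** *$v\in\Psi$ and $v=P_\Psi x_1$.*

Since $x_k\to v$, either alternative in (8) gives $w_k\to v$. Fix $i$. Using in turn $v\in C_{k+1}$, Step 3, and the first inequality of (9) with the triangle inequality, we obtain

$$\begin{aligned}
\|\bar z_k-v\|&\le\|w_k-v\|\to0,\\
\|z_k^i-x_k\|&\le\|\bar z_k-x_k\|\to0,\\
(1-\mu)\|w_k-y_k^i\|&\le\|w_k-z_k^i\|\to0 .
\end{aligned}$$

Thus $y_k^i\to v$. For $x\in C$, property (2) of the projection defining $y_k^i$ reads

$$\langle B_iw_k,x-y_k^i\rangle\ge\frac1{\tau_k^i}\langle w_k-y_k^i,x-y_k^i\rangle .$$

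The right side tends to $0$ by the step size bound in Claim 2. Since $B_i$ is continuous, $\langle B_iv,x-v\rangle\ge0$. As $v\in C_1=C$ and $i$ is arbitrary, $v\in\Psi$. Finally, $v$ is the unique point of $D$ nearest to $x_1$, and $v\in\Psi\subset D$. So it is also the unique point of $\Psi$ nearest to $x_1$. ∎

The next example explains the two provisos in Theorem 2.2.

**Example 2.3.** Let $H=C=\mathbb R$, $N=1$ and $B_1x=x$, so that $\Psi=\{0\}$. For $w_k\ne0$, condition (7) says that $\tau_k^1\le\mu$.

(a) If $\gamma\ge1$ and $w_1\neq0$, the first search never ends. Termination is therefore an implicit assumption in [9], where any $\gamma>0$ is allowed.

(b) Let $\gamma=\mu=1/2$. For $w_k>0$ we get $\bar z_k=3w_k/4$ and $C_{k+1}=C_k\cap(-\infty,7w_k/8]$. Start from $x_0=3$ and $x_1=2$, and choose $\alpha_k\in\mathbb R$ so that $w_k=\frac87\big(1+\frac1{k+1}\big)$. By induction, $x_k=1+1/k$ for $k\geq1$, and the choice is always possible because $x_k\ne x_{k-1}$. Then $x_k\to1\notin\Psi$. Hence (8) cannot simply be omitted for real inertial parameters.

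## 3. Application to image restoration problems

In the deblurring model of [9], an image in $\mathbb R^n$ is to be recovered from observations $b_i\in\mathbb R^m$ produced by blurring matrices $A_i\in\mathbb R^{m\times n}$. One seeks a common minimizer over $C$ of the functions

$$f_i(x)=\tfrac12\|A_ix-b_i\|^2,\qquad i=1,\dots,N.$$

**Corollary 3.1.** *Let $C\subset\mathbb R^n$ be closed and convex, and suppose that $f_1,\dots,f_N$ have a common minimizer over $C$. Run Algorithm 2.1 with $B_ix=A_i^T(A_ix-b_i)$, with $\gamma,\mu\in(0,1)$, and with bounded $\{\alpha_k\}$. Then $\{x_k\}$ converges to the common minimizer nearest to $x_1$.*

*Proof.* The operator $B_i=\nabla f_i$ is affine, hence Lipschitz continuous. It is monotone because $\langle B_ix-B_iy,x-y\rangle=\|A_i(x-y)\|^2$. Since $f_i$ is convex, $VI(C,B_i)$ is its set of minimizers over $C$. Theorem 2.2 applies. ∎

A common minimizer exists when the data are noise-free and the true image lies in $C$. It may fail to exist for noisy data. The image experiments in [9] use $\alpha_k=0.2$ and prescribe a switch after $10{,}000$ iterations to a rule that enforces summability. Under the assumptions of Corollary 3.1, no switch is needed for convergence.

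## 4. Conclusions

For monotone Lipschitz continuous operators with a common solution, the convergence theorem of [9] rests on the two inequalities (9). The first is nonexpansiveness of the half-space projection, and the second is the characterization (2) of that projection at the point $z+p-y$. Together they keep the solutions inside the shrinking sets. The first also carries convergence of the iterates over to the points $y_k^i$. Inertia enters only through the limit $w_k\to v$, which is why summability can be replaced by (8).
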